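\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}

\title{\LARGE \bf On Connections and the Contraction Rate of\\ Projected Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies what the connection of a constant Riemannian metric, that is, its coupling of primal and dual variables, does for projected primal-dual dynamics. The cost is smooth and strongly convex, the constraint matrix $A$ has full row rank, and contraction is required for every time-varying right-hand side. For two or more multipliers, we characterize the metrics that give contraction on every closed convex multiplier set. For connections proportional to $A^T$, up to an explicit size, we find the exact worst-case rate. We then show that a connection can give an unbounded acceleration even for ordinary linear inequalities. For the cost $\frac12\norm{x}^2$ and $I\preceq AA^T\preceq\kappa I$, some metric with eigenvalues in $[\frac12,2]$ always has rate at least $\frac12$. For suitable $A$, every block-diagonal metric with eigenvalues in that range has rate at most $\kappa^{-1/2+o(1)}$. The exponent is sharp.
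\end{abstract}

\section{INTRODUCTION}
Primal-dual dynamics goes back to Arrow, Hurwicz and Uzawa \cite{ahu}, and now serves as a feedback law in communication and power networks \cite{feijer,zhao}. In such uses the problem data change while the dynamics runs. One therefore asks for contraction \cite{lohmiller}: any two solutions driven by the same data should approach each other exponentially. The contraction rate then enters the bounds on tracking errors and disturbances \cite{nguyen,davydov}.

For linear equality constraints, contraction is known with explicit rates \cite{nguyen,cisneros,davydov}. For inequalities, the classical dynamics projects the velocity of the multipliers, and is asymptotically stable \cite{feijer,cherukuri}. As Qu and Li point out \cite[Remark 2]{qu}, this projection conflicts with the cross terms of the usual Lyapunov functions. Exponential rates have thus mostly been obtained by augmenting the Lagrangian \cite{qu,dhingra,davydov,sppid}, by regularizing it \cite{bianchin}, or for proximal iterations with a fixed step \cite{dirren}.

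Bansode et al.\ \cite{bansode} proposed changing the geometry instead. They regard the multipliers as the fibers of a bundle over the primal space, and follow the natural gradient of a metric whose off-diagonal block defines a connection. They argue that Euclidean geometry is unsuitable, and report from simulations that scaling a parameter of the metric speeds up convergence. This raises a basic question: can a connection achieve anything that a comparable metric without one cannot?

We answer this question for constant metrics, smooth strongly convex costs, and constraint matrices of full row rank. All rates are worst-case contraction rates under time-varying right-hand sides.
\begin{itemize}
\item A suitable connection makes the natural gradient strongly monotone in an inner product that is compatible with the projection. The resulting rate holds on every closed convex multiplier set, and is exact in the worst case when there are at least two multipliers (Theorem \ref{rate}). It can be made at least $2/5$ of the Euclidean rate for equality constraints.
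\item For at least two multipliers, a metric gives contraction on every such set if and only if its connection is injective and a certain linear equation has no nonzero solution of constant length (Theorem \ref{class}).
\item The main result concerns $Ax\le b$, with the cost $\frac12\norm{x}^2$ and $I\preceq AA^T\preceq\kappa I$. With equalities the Euclidean rate would be $\frac12$, and a connection retains this rate for inequalities. For suitable $A$, all metrics that have no connection and are within a fixed factor of the Euclidean one have rate at most $\kappa^{-1/2+o(1)}$. This exponent is sharp (Theorem \ref{main}).
\end{itemize}

Coupled metrics also appear in the analysis of the primal-dual hybrid gradient method \cite{heyuan}, and triangular transformations are used to gain strong monotonicity in \cite{chenwei}. Our Lyapunov functions follow the cross-term method of \cite{villani,qu}. These works give sufficient conditions for convergence. To our knowledge, the exact rate, the characterization and the separation above are new. The separation rests on an explicit constraint matrix that works like a gear train. It is steered by a version of the extremal aiming rule of Krasovskii and Subbotin \cite{ks}.

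\subsection*{Notations}
$\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{v}_R^2=v^TRv$, and $\BB$ is the closed unit ball of $\RR^m$. The normal cone of $\Lambda$ is $\mathcal N_\Lambda$. We write $v_\pm=\max\{\pm v,0\}$ componentwise. For an index set $J$, the symbols $v_J$, $B_J$ and $S_{JJ}$ denote the corresponding entries, rows and principal submatrix. Differential relations hold almost everywhere.

\section{Problem Formulation}
Let $\Lambda\subseteq\RR^m$ be nonempty, closed and convex, and consider
\begin{equation}
\underset{x\in\RR^n}{\mathrm{minimize}}\quad f(x)+\sup_{\lambda\in\Lambda}\lambda^T(Ax-b).
\end{equation}
The sets $\Lambda=\RR^m$ and $\Lambda=\RR^m_{\ge0}$ give $Ax=b$ and $Ax\le b$. Other cones give conic programs, and $\Lambda=\BB$ gives the penalty $\norm{Ax-b}$.

\begin{assumption}\label{a1}
$f$ is $\mathcal C^2$ and $\mu I\preceq\nabla^2f\preceq\ell I$, where $0<\mu\le\ell$.
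\end{assumption}
\begin{assumption}\label{a2}
$A$ has full row rank. The smallest and largest eigenvalues of $AA^T$ are $q_1$ and $q_2$.
\end{assumption}

Both assumptions hold throughout. With $z=(x,\lambda)\in\Omega=\RR^n\times\Lambda$ and $L=f(x)+\lambda^T(Ax-b)$, the gradient map is
\[
G_b(z)=\begin{bmatrix}\nabla_xL\\-\nabla_\lambda L\end{bmatrix}
=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix}.
\]
A \emph{metric} is a constant symmetric matrix $R\succ0$. The projected primal-dual dynamics in this metric is
\begin{equation}
0\in R\dot z+G_{b(t)}(z)+\{0\}\times\mathcal N_\Lambda(\lambda),\label{dyn}
\end{equation}
where $b(\cdot)$ is measurable and locally bounded. It is well posed by Proposition \ref{brezis} in the Appendix, and $R=I$ gives the classical dynamics. Formally, \eqref{dyn} is the limit, for $\beta=1/\alpha$ and $\alpha\to0$, of the globally projected dynamics considered in \cite{bansode},
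\begin{equation}
\dot z=\beta\{P^R_\Omega[z-\alpha R^{-1}G_b(z)]-z\},\label{glob}
\end{equation}
where $P^R_\Omega$ is the projection in $\norm{\cdot}_R$.

\begin{definition}
For given $A,\mu,\ell$, the \emph{contraction rate} $c(R,\Lambda)$ is the supremum of the numbers $c$ for which there is a $C$ such that
\begin{equation}
\norm{z(t)-z'(t)}_R\le Ce^{-ct}\norm{z(0)-z'(0)}_R\label{con}
\end{equation}
for all $t\ge0$, all $f$ satisfying Assumption \ref{a1}, all $b(\cdot)$, and all pairs of solutions of \eqref{dyn}.
\end{definition}

For constant $b$, a positive rate implies global exponential stability of the saddle point.

\subsection{Stability analysis}
We write $\zeta=(\xi,\eta)=z-z'$ for the difference of two solutions, and put
\[
M_H=\begin{bmatrix}H&A^T\\-A&0\end{bmatrix}.
\]

\begin{lemma}\label{diff}
There are symmetric matrices $\mu I\preceq H(t)\preceq\ell I$ and vectors $\nu(t)$ such that
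\begin{equation}
R\dot\zeta+M_H\zeta+(0,\nu)=0,\qquad\nu^T\eta\ge0.\label{lin}
\end{equation}
Hence $\frac{d}{dt}\norm{\zeta}_R^2\le-2\mu\norm{\xi}^2$. If $\Lambda=\RR^m_{\ge0}$, then $\nu_j\eta_j\ge0$ for each $j$.
\end{lemma}
\begin{proof}
Let $H$ be the mean of $\nabla^2f$ on the segment $[x',x]$, and let $\nu$ be the difference of the two normal vectors. Normal cone maps are monotone, and for the orthant they are so in each coordinate. Finally, $\zeta^TM_H\zeta=\xi^TH\xi$.
\end{proof}

On the ball, every $\nu$ orthogonal to $\eta$ can be approximately realized.

\begin{lemma}\label{ball}
Suppose \eqref{con} holds for $\Lambda=\BB$. Let $\zeta=(\xi,\eta)$ and $\nu$ be any smooth functions on $[0,T]$ with $\nu^T\eta=0$, and put $g=R\dot\zeta+M_{\mu I}\zeta+(0,\nu)$. Then
\[
\norm{\zeta(T)}_R\le Ce^{-cT}\norm{\zeta(0)}_R+\int_0^T\norm{g}_{R^{-1}}dt.
\]
\end{lemma}
\begin{proof}
Take $f=\frac\mu2\norm{x}^2$. For small $\varepsilon,\theta>0$ let
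\[
\lambda^\pm=\sqrt{1-\tfrac{\varepsilon^2}4\norm{\eta}^2}\;\frac{\nu}{\max\{\norm\nu,\theta\}}\pm\frac\varepsilon2\eta.
\]
These are Lipschitz paths in $\BB$, and they lie on its boundary when $\norm\nu\ge\theta$. Put $\tilde\nu=\norm\nu\lambda^+$ at those times and $\tilde\nu=0$ otherwise. Then $\tilde\nu\in\mathcal N_\BB(\lambda^+)$ and $\norm{\tilde\nu-\nu}\le\theta+O(\varepsilon)$.

Set $\lambda'=\lambda^-$ and solve the first block of \eqref{dyn} for $x'$. Choose $b(t)$ so that the second block holds with a zero normal vector. The path $z'+\varepsilon\zeta$ has multiplier $\lambda^+$, and satisfies \eqref{dyn} up to the forcing $\varepsilon[g+(0,\tilde\nu-\nu)]$. Compare it, by Proposition \ref{brezis}, with the exact solution $z$ that has the same initial point, and apply \eqref{con} to $z$ and $z'$. Divide by $\varepsilon$, and let $\varepsilon\to0$ and then $\theta\to0$.
\end{proof}

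\subsection{Geometry of the Primal-Dual Dynamics}
\subsubsection{The connection of a metric}
Every metric has a unique decomposition
\begin{equation}
\norm\zeta_R^2=\norm{p}_Q^2+\norm\eta_S^2,\qquad p=\xi+\Gamma\eta,
\end{equation}
with $Q,S\succ0$. The off-diagonal block of $R$ is $Q\Gamma$. We call $\Gamma\in\RR^{n\times m}$ the \emph{connection} of $R$. It vanishes exactly when $R$ is block diagonal, that is, when the horizontal spaces of \cite{bansode} are the primal coordinate spaces. Its \emph{strength} is
\[
\gamma=\min\{\norm{\Gamma v}:\norm v_S=1\}.
\]
In these variables \eqref{lin} reads
\begin{align}
Q\dot p&=-H\xi-A^T\eta,\label{peq}\\
S\dot\eta&=A\xi+\Gamma^T(H\xi+A^T\eta)-\nu.\nonumber
\end{align}

\begin{proposition}\label{upper}
If $m\ge2$, then $c(R,\BB)\le\mu\gamma^2$ for every metric $R$.
\end{proposition}
\begin{proof}
Let $v$ attain the minimum that defines $\gamma$. Since $m\ge2$, for each $\theta\in(0,1)$ there is a smooth curve $\omega$ with $\norm\omega_S=1$, $\omega(s+1)=-\omega(s)$, and $\omega=v$ on $[0,1-\theta]$. Fix $T$ and put
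\[
\eta(t)=e^{-\mu\gamma^2t}\omega(t/\varepsilon).
\]
Let $p$ solve \eqref{peq} with $H=\mu I$, $\xi=p-\Gamma\eta$ and $p(0)=0$. As $\omega$ has mean zero, integration by parts gives $p=O(\varepsilon)$ on $[0,T]$.

Let $F=A\xi+\Gamma^T(\mu\xi+A^T\eta)-S\dot\eta$, and let $\nu$ be the component of $F$ orthogonal to $\eta$. The residual in Lemma \ref{ball} is $g=(0,\nu-F)$, so $\norm g=|\eta^TF|/\norm\eta$. Moreover,
\[
\eta^TF=(A^T\eta+\mu\Gamma\eta)^Tp+\mu(\gamma^2\norm\eta_S^2-\norm{\Gamma\eta}^2).
\]
The last term is bounded independently of $\varepsilon$ and $\theta$, and vanishes when $\omega=\pm v$. Hence $\int_0^T\norm g\,dt\to0$ as $\varepsilon\to0$ and then $\theta\to0$. Lemma \ref{ball} gives $e^{-\mu\gamma^2T}\le Ce^{-cT}$ for all $T$, so $c\le\mu\gamma^2$.
\end{proof}

\subsubsection{Strongly monotone natural gradient}
In \cite{bansode}, monotonicity of $R^{-1}G_b$ is checked in the Euclidean inner product, while the projection is taken in the metric $R$. In that metric $R^{-1}G_b$ is never strongly monotone, as $\xi=0$ shows. We therefore use a third inner product, which suits both operations.

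\begin{theorem}\label{rate}
Let $Q=I$, $S=I$ and $\Gamma=EA^T$ with $E$ symmetric. Suppose that
\begin{equation}
\gamma>0,\qquad\gamma^2+\mu\ell\norm E^2\le1.\label{small}
\end{equation}
Then there is an inner product in which $R^{-1}G_b$ is strongly monotone with constant $\mu\gamma^2$ and $P_\Omega^R$ is nonexpansive for every $\Lambda$. Moreover, $c(R,\Lambda)\ge\mu\gamma^2$ for every $\Lambda$, with equality if $\Lambda=\BB$ and $m\ge2$.
\end{theorem}
\begin{proof}
Put $\rho=\norm E$. By \eqref{small}, $\mu\rho<1$. Define the symmetric matrices
\begin{align*}
\Theta&=(I+\mu E)(I-\mu E)^{-1}\succ0,\\
Y&=\Theta-I=2\mu E(I-\mu E)^{-1},
\end{align*}
and let $\norm\zeta_*^2=p^T\Theta p+\norm\eta^2=\norm\zeta_R^2+p^TYp$. With $y=A^T\eta$, the $p$-component of $R^{-1}M_H\zeta$ is $H\xi+y$. Thus
\begin{equation}
\langle\zeta,R^{-1}M_H\zeta\rangle_*=\xi^TH\xi+p^TY(H\xi+y).\label{ip}
\end{equation}
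Write $H=\mu I+\Delta$ with $0\preceq\Delta\preceq(\ell-\mu)I$. Since $\xi=p-Ey$, the terms of \eqref{ip} without $\Delta$ are
\begin{multline*}
\mu\norm{p-Ey}^2+\mu p^TYp+2\mu p^TEy\\
=\mu p^T\Theta p+\mu\norm{\Gamma\eta}^2.
\end{multline*}
Since $\frac14Y^2=\mu^2E^2(I-\mu^2E^2)^{-1}\Theta$, the others satisfy
\begin{align*}
\xi^T\Delta\xi+(Yp)^T\Delta\xi&\ge-\tfrac{\ell-\mu}4\norm{Yp}^2\\
&\ge-\frac{(\ell-\mu)\mu^2\rho^2}{1-\mu^2\rho^2}\,p^T\Theta p.
\end{align*}
Hence \eqref{ip} is at least
\[
\mu\,\frac{1-\mu\ell\rho^2}{1-\mu^2\rho^2}\,p^T\Theta p+\mu\gamma^2\norm\eta^2\ge\mu\gamma^2\norm\zeta_*^2,
\]
which is the strong monotonicity.

In the coordinates $(x+\Gamma\lambda,\lambda)$, the map $P^R_\Omega$ fixes the first component and applies the Euclidean projection to the second. It is therefore nonexpansive in $\norm\cdot_*$. Likewise $\langle\zeta,R^{-1}(0,\nu)\rangle_*=\eta^T\nu\ge0$. So \eqref{lin} gives $\norm{\zeta(t)}_*\le e^{-\mu\gamma^2t}\norm{\zeta(0)}_*$. Proposition \ref{upper} gives the equality.
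\end{proof}

\begin{corollary}\label{cor}
Let $Q=I$, $S=I$ and $0<\rho^2\le(q_1+\mu\ell)^{-1}$. Each of the connections
\begin{equation}
\Gamma=\rho A^T,\qquad\Gamma=\rho\sqrt{q_1}\,A^T(AA^T)^{-1/2}\label{two}
\end{equation}
gives $\inf_\Lambda c(R,\Lambda)\ge\mu q_1\rho^2$, with equality if $m\ge2$. For the largest allowed $\rho^2$, this number is
\[
\Big(\frac1\mu+\frac\ell{q_1}\Big)^{-1}\ge\frac25\,c(I,\RR^m).
\]
\end{corollary}
\begin{proof}
Take $E=\rho I$ or $E=\rho\sqrt{q_1}A^T(AA^T)^{-3/2}A$. In both cases $\norm E=|\rho|$ and $\gamma^2=q_1\rho^2$. For $R=I$, $\Lambda=\RR^m$ and $f=\frac a2\norm x^2$, the roots of $s^2+as+q_1$ are eigenvalues of the dynamics. The choices $a=\mu$ and $a=\ell$ give $c(I,\RR^m)\le\min\{\mu/2,2q_1/\ell\}$, and the last claim follows.
\end{proof}

\begin{remark}
Theorem \ref{rate} also applies to \eqref{glob}. Let $\mathbf L$ be a Lipschitz constant of $R^{-1}G_b$ in $\norm\cdot_*$. Then $z\mapsto P^R_\Omega[z-\alpha R^{-1}G_b(z)]$ has Lipschitz constant at most $\theta=(1-2\alpha\mu\gamma^2+\alpha^2\mathbf L^2)^{1/2}$. For $0<\alpha<2\mu\gamma^2/\mathbf L^2$, its iterates converge linearly and \eqref{glob} contracts at rate $\beta(1-\theta)$.
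\end{remark}

\subsubsection{Contraction on every convex set}
We now allow an arbitrary metric.

\begin{theorem}\label{class}
Let $m\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\inf_\Lambda c(R,\Lambda)>0$, where $\Lambda$ ranges over all nonempty closed convex sets.
\item[(ii)] $c(R,\BB)>0$.
\item[(iii)] $\Gamma$ is injective, and the equation
\begin{equation}
Q\Gamma\dot\eta+A^T\eta=0\label{zero}
\end{equation}
has no solution on $[0,\infty)$ with $\norm{(0,\eta)}_R\equiv1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). By Proposition \ref{upper}, $\Gamma$ is injective, so solutions of \eqref{zero} are smooth. Suppose one has $\norm{(0,\eta)}_R\equiv1$. Let $\zeta=(0,\eta)$ and $\nu=-R_{22}\dot\eta$, where $R_{22}$ is the dual block of $R$. Then $\nu^T\eta=0$ and $g=0$ in Lemma \ref{ball}. This gives $1\le Ce^{-cT}$ for some $c>0$ and all $T$, a contradiction.

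Assume (iii). Suppose that for each integer $j\ge2$ some choice of $\Lambda,f,b$ has a difference of solutions $\zeta_j$ which, after scaling, satisfies
\[
\norm{\zeta_j(0)}_R=1,\qquad\norm{\zeta_j(j)}_R\ge1-1/j.
\]
By Lemma \ref{diff}, $\norm{\zeta_j}_R\to1$ locally uniformly and $\xi_j\to0$ in $L^2_{\rm loc}$. By \eqref{peq} the $p_j$ are uniformly bounded and Lipschitz, so a subsequence converges locally uniformly to some $p$. As $\Gamma\eta_j=p_j-\xi_j$ and $\Gamma$ is injective, $\eta_j$ converges in $L^2_{\rm loc}$ to a Lipschitz function $\eta$ with $\Gamma\eta=p$. The limit of \eqref{peq} is \eqref{zero}, and $\norm{(0,\eta)}_R\equiv1$. This contradicts (iii).

So for some $j$, every difference shrinks by the factor $1-1/j$ in time $j$. Time shifts of $b$ are admissible, so iteration gives (i).
\end{proof}

\subsection{Linear inequality constraints}
Proposition \ref{upper} uses the curved boundary of $\BB$ and says nothing about the orthant. We now take $\Lambda=\RR^m_{\ge0}$, $f=\frac12\norm x^2$, and a metric $R=\mathrm{diag}(Q,S)$ with eigenvalues in $[1/\chi,\chi]$. We construct one matrix $A$ on which all these metrics are slow.

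\subsubsection{Reduction to a switched system}
Consider
\begin{equation}
\begin{gathered}
Q\dot\xi=-\xi-A^T\eta,\\
(S\dot\eta)_J=(A\xi)_J,\qquad\eta_j=0\quad(j\notin J).
\end{gathered}\label{sw}
\end{equation}
Here $\zeta$ is continuous, and the index set $J(t)$ changes finitely often on bounded intervals. Thus an index may join $J$ at any time, and may leave when its coordinate of $\eta$ is zero.

\begin{lemma}\label{real}
Every solution of \eqref{sw} is the difference of two solutions of \eqref{dyn} with a common $b(\cdot)$, and satisfies
\begin{equation}
\tfrac d{dt}\norm\zeta_R^2=-2\norm\xi^2.\label{energy}
\end{equation}
\end{lemma}
\begin{proof}
The vector $\nu=A\xi-S\dot\eta$ is supported where $\eta$ vanishes, which gives \eqref{energy}. Put $\lambda=\eta_+$ and $\lambda'=\eta_-$. Then $-\nu_-\in\mathcal N_\Lambda(\lambda)$ and $-\nu_+\in\mathcal N_\Lambda(\lambda')$. Solve $Q\dot x'=-x'-A^T\lambda'$, and set $x=x'+\xi$ and $b=Ax'-S\dot\lambda'+\nu_+$. Both $(x,\lambda)$ and $(x',\lambda')$ then satisfy \eqref{dyn}.
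\end{proof}

By \eqref{energy}, it suffices to keep $\xi$ small relative to $\eta$ forever. We will make $\eta$ run quickly around a loop of mean zero. Along this loop, a chain of ever smaller coordinates nearly cancels the force that $\eta$ exerts on $\xi$.

\subsubsection{Constructing the constraint matrix}
Fix an integer $D\ge8$, put $d=2(D+1)$, and let $N$ be a large odd integer. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and depend only on $D$ and $\chi$. Set
\begin{gather*}
\tau=N^{-D},\qquad\delta=N^2\tau,\qquad\varrho=N^{-2}\tau,\\
\sigma=N^{2D-3},\qquad K=N^4\sigma,\qquad h=\delta\tau.
\end{gather*}
These parameters satisfy
\begin{equation}
\sigma\delta/K=\varrho,\qquad Kh=N^3,\qquad N\delta h=o(\tau\varrho).\label{par}
\end{equation}

Let $\phi:\RR\to\RR^2$ interpolate linearly the values $\phi(j)=(\cos\frac{\pi j}2,\sin\frac{\pi j}2)$, $j\in\mathbb Z$. It is $\sqrt2$-Lipschitz, with $\phi(s+2)=-\phi(s)$ and $1/\sqrt2\le\norm\phi\le1$. For $y=(y_0,\dots,y_D)\in(\RR^2)^{D+1}=\RR^d$, $1\le k\le D$ and $j\in\mathbb Z$, define
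\[
\beta_{k,j}(y)=\phi(j)^Ty_k-N\phi(j/N)^Ty_{k-1}.
\]
Since $N$ is odd, $\beta_{k,j+2N}=-\beta_{k,j}$. Let $B$ be the matrix whose rows are the two coordinates of $y_0$ and the functionals $\beta_{k,j}$ with $0\le j<2N$.

Define a vector $v(s)$ indexed by these rows. Its first two entries are $\phi(s)$, and its entry $(k,j)$ is
\[
N^{-k}\sum_{\iota\in\mathbb Z}(-1)^\iota\big(1-|N^ks-j-2\iota N|\big)_+.
\]
For $i\in\mathbb Z$, let $I_i$ consist of the first two rows and, for each $k$, the rows $(k,j)$ with $j\equiv j_k$ or $j\equiv j_k+1\pmod{2N}$, where $j_k=\lfloor N^ki\tau\rfloor$. Then $B_{I_i}$ is a $d\times d$ matrix of norm $O(N)$.

\begin{lemma}\label{gear}
The curve $v$ is $O(1)$-Lipschitz, and
\[
v(s+2)=-v(s),\quad\tfrac1{\sqrt2}\le\norm{v}\le2,\quad\norm{B^Tv}\le\tau.
\]
For $s\in[i\tau,(i+1)\tau]$, the vector $v(s)$ is supported in $I_i$, and for all $y$,
\begin{equation}
\norm y=O\big(\norm{B_{I_i}y}+|v(s)^TBy|/\tau\big).\label{key}
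\end{equation}
In particular, $\norm{B_{I_i}^{-1}}=O(1/\tau)$.
\end{lemma}
\begin{proof}
The claims on the Lipschitz constant, the size and the support follow from the definition. So does $v(s+2)=-v(s)$, since $N^{k-1}$ is odd.

Put $\psi_k=\phi(N^ks)^Ty_k$. Both $\phi(t)$ and $\phi(t/N)$ are affine between consecutive integers $t$. Hence
\begin{equation}
\sum_{j\in\mathbb Z}\big(1-|N^ks-j|\big)_+\beta_{k,j}(y)=\psi_k-N\psi_{k-1}.\label{tel}
\end{equation}
Multiply by $N^{-k}$, sum over $k$ and add $\psi_0$. The sum telescopes to $v(s)^TBy=\tau\psi_D$, so $\norm{B^Tv}\le\tau$.

Let $Z=\norm{B_{I_i}y}+|\psi_D|$. The left side of \eqref{tel} is a convex combination of $\beta_{k,j_k}(y)$ and $\beta_{k,j_k+1}(y)$, so its modulus is at most $Z$. Downward induction on $k$ gives $|\psi_k|\le Z$ and $N|\psi_{k-1}|\le2Z$. For $j\in\{j_k,j_k+1\}$ we have $|j/N-N^{k-1}s|\le1/N$, and therefore
\[
|\phi(j)^Ty_k|\le3Z+\sqrt2\,\norm{y_{k-1}}.
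\]
The vectors $\phi(j_k)$ and $\phi(j_k+1)$ are orthonormal, and $\norm{y_0}\le Z$. Upward induction gives \eqref{key}.
\end{proof}

Let the rows of a matrix $V$ form a finite net of the unit sphere of $\RR^d$. Its mesh is fixed in Step 2 below and depends only on $D$ and $\chi$. Let $m$ be the total number of rows of $B$ and $V$, let $n=d+m$, and define
\begin{equation}
A=\left[\begin{array}{c|c}\begin{matrix}\sigma B\\KV\end{matrix}&I\end{array}\right].\label{A}
\end{equation}
Then $AA^T\succeq I$. Also $\norm A=O(K)$, because $\norm B^2=O(N^3)$. Extend $v$ by zeros on the rows of $V$, and put $\hat v=v/\norm v_S$.

Write $\eta=(\eta_B,\eta_V)$ and $\xi=(u,u')\in\RR^d\times\RR^m$, and partition $Q$ accordingly. Put
\begin{gather*}
W=Q_{22},\qquad U=Q_{11}-Q_{12}W^{-1}Q_{21},\\
w=u'+W^{-1}Q_{21}u.
\end{gather*}
The eigenvalues of $U$ and $W$ lie in $[1/\chi,\chi]$, and \eqref{sw} gives
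\begin{gather}
U\dot u=-\sigma B^T\eta_B-KV^T\eta_V+O(\norm\zeta),\label{ueq}\\
W\dot w=-w-\eta+O(\norm u),\label{weq}\\
\tfrac d{dt}\big(\norm u_U^2+\norm\eta_S^2\big)=O(\norm\xi\norm\zeta).\label{eeq}
\end{gather}
In \eqref{eeq} the terms containing $\sigma$ and $K$ have cancelled.

\subsubsection{Moving along the loop}
Call a state \emph{$i$-ready} if $J=I_i$ and, with $r=\norm\eta_S>0$,
\[
\norm{\eta-r\hat v(i\tau)}_S\le\tau r,\qquad\tfrac12\delta^2\le\norm u_U^2/r^2\le2\delta^2.
\]

\begin{lemma}\label{hop}
Let $N$ be large, and let the state be $i$-ready, with radius $r$, at a time $t_i\in[ih,(i+\frac12)h]$. There is a rule with finitely many switches for which the following holds as long as $\norm w\le N\delta r$. The state satisfies
\begin{equation}
\norm u+\norm{\eta-r\hat v(i\tau)}=O(\delta r)\label{tube}
\end{equation}
until a time $t_{i+1}\in[(i+1)h,(i+\frac32)h]$, at which it is $(i+1)$-ready with radius $r(1+O(\tau^2))$.
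\end{lemma}
\begin{proof}
By linearity take $r=1$. The target is
\[
\eta^*=(1\pm\tau^2)\,\hat v((i+1)\tau),
\]
with the plus sign if and only if $\norm{u(t_i)}_U\ge\delta$. It is supported in $I_i\cap I_{i+1}$. Define $e(t)\in\RR^d$ by
\[
B_{I_i}e(t_i)=[S(\eta(t_i)-\eta^*)]_{I_i},\qquad\dot e=\sigma u.
\]
Both $\eta(t_i)$ and $\eta^*$ are within $O(\tau)$ of $\hat v(i\tau)$ and have $S$-norm $1+O(\tau^2)$. Hence $\hat v(i\tau)^TS(\eta(t_i)-\eta^*)=O(\tau^2)$, and \eqref{key} gives $e(t_i)=O(\tau)$.

The rule uses a set $I'$ with $I_i\cap I_{i+1}\subseteq I'\subseteq I_i$, which starts as $I_i$ and only shrinks. At each time, either $J=I'$ (\emph{coasting}) or $J$ is $I'$ together with one row of $V$ (a \emph{kick}). We work for $t\le t_i+2h$ under the provisional bounds
\begin{equation}
\norm e\le\sqrt N\tau,\qquad\norm u+\norm{\eta-\eta^*}\le N\delta.\label{prov}
\end{equation}
Steps 1--4 show that these two quantities are in fact $O(\tau)$ and $O(\delta)$. By continuity, \eqref{prov} then never fails for large $N$, and \eqref{tube} follows.

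\emph{Step 1: estimates.} We have $\norm\xi=O(N\delta)$. Integrating \eqref{sw} and using \eqref{par} gives
\begin{equation}
[S(\eta-\eta^*)]_{I'}=B_{I'}e+o(\tau\varrho).\label{track}
\end{equation}
Similarly, by \eqref{eeq}, the sum $\norm u_U^2+\norm\eta_S^2$ changes by $o(\tau\varrho)$. While coasting, $\eta-\eta^*$ is supported in $I'$. Since $B^T\eta_B^*=O(\tau)$, \eqref{track} then yields
\begin{align}
\norm{\eta-\eta^*}&=O(N\norm e)+o(\tau\varrho),\label{c1}\\
\norm\eta_S^2-\norm{\eta^*}_S^2&=O(\tau\norm e+N^2\norm e^2)+o(\tau\varrho).\label{c2}
\end{align}
Under \eqref{prov}, these are $o(\delta)$ and $o(\delta^2)$. Thus $\delta/2\le\norm u_U\le2\delta$ while coasting.

At all times, $\sigma B^T\eta_B$ and $\sigma B_{I_i}u$ are $O(\sigma N^2\delta)=o(K\delta)$, and $\norm\zeta=O(1)=o(K\delta)$. So $\dot u=o(K\delta)$ while coasting. During a kick with the row $a^T$ of $V$, of index $j$,
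\begin{equation}
\begin{aligned}
\dot u&=-K\eta_jU^{-1}a+o(K\delta),\\
\dot\eta_J&=K(a^Tu)\,S_{JJ}^{-1}\mathbf e_j+o(K\delta),
\end{aligned}\label{kick}
\end{equation}
where $\mathbf e_j$ is the coordinate vector.

\emph{Step 2: aiming.} In Steps 2 and 3, lengths, angles and reflections in $\RR^d$ refer to $\norm\cdot_U$. We show that, from a coasting state, $u$ can be turned to within $\pi/4$ of any given unit vector $g$.

If it is not already there, the reflection along $u/\norm u_U-g$ sends $u$ to $\norm u_Ug$. Choose the row $a^T$ with $U^{-1}a$ nearly parallel to $u/\norm u_U-g$. If the net is fine enough, the reflection along $U^{-1}a$ sends $u$ to within $\pi/8$ of $g$, and $|a^Tu|/\delta$ is bounded below. Add this row to $J$.

Measure time in units of $1/K$ and $(u,\eta_j)$ in units of $\delta$. Then \eqref{kick} is an $o(1)$ perturbation of
\[
\dot u=-\eta_jU^{-1}a,\qquad\dot\eta_j=(S_{JJ}^{-1})_{jj}\,a^Tu,\qquad\eta_j(0)=0.
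\]
Here $(a^Tu,\eta_j)$ is a harmonic oscillator with frequency in $[1/\chi,\chi]$, and $\norm u_U$ never exceeds its initial value. After half a period, $\eta_j$ crosses zero transversally and $u$ has been reflected along $U^{-1}a$. So the true $\eta_j$ has a zero within $o(1)$ of that time, and we remove $j$ from $J$ there. In the original units the kick lasts at most $4\chi/K$, keeps $\norm u_U\le3\delta$, and moves $\eta$ by $O(\delta)$. By \eqref{par} it moves $e$ by at most $C_0\varrho$, where $C_0=12\chi$.

\emph{Step 3: steering.} Repeat the following cycle: aim $u$ at the current value of $-e$ (anywhere if $e=0$), then coast for time $10C_0/K$. By Steps 1 and 2, a cycle displaces $e$ by a length $\Delta\in[3C_0\varrho,22C_0\varrho]$, at an angle of at most $\pi/3$ to the aimed direction. The new value of $\norm e_U^2$ is thus at most
\[
\norm e_U^2-\Delta\norm e_U+\Delta^2.
\]
So either $\norm e_U$ drops by at least $\Delta/4$, or it ends at most $2\Delta$. After $O(\tau/\varrho)=O(N^2)$ cycles, which take time $O(N^2/K)=o(h)$, we have $e=O(\varrho)$, and this persists. Stop at the end of the first cycle that finishes after time $(i+1)h$.

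\emph{Step 4: removing rows.} Treat the at most $d$ indices $j\in I_i\setminus I_{i+1}$ in turn. Let $g^T$ be row $j$ of $S_{I'I'}^{-1}B_{I'}$. By Lemma \ref{gear}, $\norm g/\tau$ is bounded below. As $\eta_j^*=0$, \eqref{track} gives, while coasting,
\[
\eta_j/\norm g=g^Te/\norm g+o(\varrho).
\]
Aim $u$ at $U^{-1}g$, coast for time $C_1/K$, and then aim $u$ at $-U^{-1}g$. If the constant $C_1$ is large enough, $\eta_j$ is now positive. Coast until $\eta_j=0$, which takes time $O(1/K)$, and remove $j$ from $I'$. All removals together take time $O(1/K)=o(h)$ and keep $e=O(\varrho)$. Finally, add the rows of $I_{i+1}\setminus I_i$. This defines $t_{i+1}$.

\emph{Step 5: the final state.} With $e=O(\varrho)$, \eqref{c1} and \eqref{c2} give
\[
\norm{\eta-\eta^*}=O(\tau/N),\qquad\norm\eta_S^2=1\pm2\tau^2+o(\tau^2).
\]
This proves the first condition of readiness and the claim on the radius. The sum $\norm u_U^2+\norm\eta_S^2$ has changed by $o(\tau^2)$, so the ratio $\norm u_U^2/\norm\eta_S^2$ has changed by $\mp(2+o(1))\tau^2$. This change is $o(\delta^2)$, and it is negative exactly when the ratio started at $\delta^2$ or above. The ratio therefore stays in $[\frac12\delta^2,2\delta^2]$.
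\end{proof}

\subsubsection{The rate with and without a connection}
We can now prove the main result.

\begin{theorem}\label{main}
Let $\mu=\ell=1$ and $\Lambda=\RR^m_{\ge0}$. Let $\mathcal A_\kappa$ be the set of matrices $A$, of any size, with $I\preceq AA^T\preceq\kappa I$.
\begin{enumerate}
\item[(a)] For every $A\in\mathcal A_\kappa$, some metric with eigenvalues in $[\frac12,2]$ has $c(R,\Lambda)\ge\frac12$.
\item[(b)] Let $\epsilon>0$ and $\chi\ge1$. For all large $\kappa$ there is an $A\in\mathcal A_\kappa$ such that
\[
c(R,\Lambda)\le\kappa^{-1/2+\epsilon}
\]
for every metric with $\Gamma=0$ and eigenvalues in $[1/\chi,\chi]$.
\item[(c)] The exponent in (b) cannot be improved, since $c(I,\Lambda)\ge\frac16\kappa^{-1/2}$ for every $A\in\mathcal A_\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take the second connection in \eqref{two} with $\rho^2=1/(2q_1)$. Corollary \ref{cor} gives the rate. Since $\Gamma^T\Gamma=\frac12I$, the eigenvalues of $R$ belong to $\{\frac12,1,2\}$. Part (c) is Lemma \ref{sharp} in the Appendix.

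For (b), take $A$ from \eqref{A}. Start \eqref{sw} with $J=I_0$, $\eta=\hat v(0)$, $\norm u_U=\delta$ and $w=0$, and apply Lemma \ref{hop} repeatedly. Let $r(t)$ be the radius at the last time $t_i\le t$. As long as $\norm w\le N\delta r$, \eqref{tube} and $h/\delta=\tau$ give
\[
u=O(\delta r),\qquad\eta(t)=r\hat v(t/\delta)+O(\delta r).
\]
We show that the condition on $w$ never fails.

Let $T$ be a multiple of $4\delta$ and put $r_T=r(T)$. The interval $[T,T+4\delta]$ contains $O(1/\tau)$ of the times $t_i$, so $r=r_T(1+O(\tau))$ on it. On this interval define
\[
\tilde w(t)=w(t)+\delta r_TW^{-1}\int_0^{t/\delta}\hat v(s)\,ds.
\]
Since $\hat v(s+2)=-\hat v(s)$, the function $\tilde w$ equals $w$ at both ends and differs from it by $O(\delta r_T)$ in between. By \eqref{weq}, $W\dot{\tilde w}=-\tilde w+O(\delta r_T)$. Thus $X_T=\norm{w(T)}_W/r_T$ satisfies
\[
X_{T+4\delta}\le(1+O(\tau))\big(e^{-4\delta/\chi}X_T+O(\delta^2)\big).
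\]
As $\tau=o(\delta)$ and $X_0=0$, we get $X_T=O(\delta)$ uniformly in $T$, and $w=O(\delta r)$ at intermediate times. For large $N$, $\norm w$ therefore never reaches $N\delta r$, and the construction continues forever.

Hence $\norm\xi=O(\delta\norm\zeta_R)$ for all $t$. By Lemma \ref{real}, two solutions of \eqref{dyn} with common data satisfy $\norm{\zeta(t)}_R\ge e^{-O(\delta^2)t}\norm{\zeta(0)}_R$. We conclude that
\[
c(R,\Lambda)=O(N^{4-2D}),\qquad\norm A^2\le C_2N^{4D+2},
\]
where $C_2$ depends only on $D$ and $\chi$. Given $\kappa$, take the largest odd $N$ with $C_2N^{4D+2}\le\kappa$. Then $A\in\mathcal A_\kappa$ and $c(R,\Lambda)=O(\kappa^{-(D-2)/(2D+1)})$. Choosing $D$ with $\frac{D-2}{2D+1}>\frac12-\epsilon$ proves (b).
\end{proof}

\section{Examples}
The first example is the connection $\Gamma=\rho A^T$ of Corollary \ref{cor}. With $\tilde x=x+\rho A^T\lambda$, the dynamics \eqref{dyn} becomes
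\begin{align*}
\dot{\tilde x}&=-\nabla_xL(x,\lambda),\\
\dot\lambda&\in Ax-b+\rho A\nabla_xL(x,\lambda)-\mathcal N_\Lambda(\lambda).
\end{align*}
It needs no matrix inverse and only a Euclidean projection. For $\rho^2=(q_1+\mu\ell)^{-1}$, its rate is at least $(1/\mu+\ell/q_1)^{-1}$ for linear, second-order cone and semidefinite constraints alike. This bound does not involve $q_2$.

The second example is the natural gradient computed in \cite{bansode}, which corresponds to
\[
R^{-1}=\begin{bmatrix}kI&A^T\\A&kI\end{bmatrix},\qquad k>\sqrt{q_2}.
\]
Here $S=I/k$, $\Gamma=-A^T/k$ and $Q\Gamma=-A^T(k^2I-AA^T)^{-1}$. Equation \eqref{zero} is $\dot\eta=(k^2I-AA^T)\eta$, whose nonzero solutions are unbounded. For $m\ge2$, Theorem \ref{class} shows that this metric gives contraction on every closed convex set, for every $k>\sqrt{q_2}$. A large $k$ weakens the connection, however, and Proposition \ref{upper} gives $c(R,\BB)\le\mu q_1/k$.

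The third example shows that an injective connection is not enough. Let $n=m=2$ and $A=I$. Let the diagonal blocks of $R$ be identities, and let its off-diagonal block be one half times the rotation by $\pi/2$. The solutions of \eqref{zero} move on circles, so $c(R,\BB)=0$.

\section{Conclusions and discussion}
Under Assumptions \ref{a1} and \ref{a2}, and with at least two multipliers, a constant metric needs an injective connection to make \eqref{dyn} contract on every convex set. For the metrics of Theorem \ref{rate}, the worst-case rate is exactly $\mu$ times the squared strength of the connection. For linear inequalities, a connection can gain a factor $\kappa^{1/2-o(1)}$ over all block-diagonal metrics with the same eigenvalue bounds, so the gain is not a rescaling of time.

The negative results concern \eqref{dyn} with time-varying $b$. We do not claim that they hold for \eqref{glob} at a fixed $\alpha$, or that convergence to the saddle point of a fixed problem is equally slow. State-dependent metrics and nonlinear constraint maps are not treated.

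\section*{Appendix}
The operator $R^{-1}(G_0+\mathcal N_\Omega)$ is maximal monotone in the inner product of $R$. The following is therefore a case of the standard finite-dimensional theory.

\begin{proposition}(\cite[Ch.~III]{brezisbook})\label{brezis}
For each $z(0)\in\Omega$, \eqref{dyn} has a unique locally absolutely continuous solution on $[0,\infty)$. If $\tilde z$ solves \eqref{dyn} with its left side $0$ replaced by a bounded measurable function $g(t)$, and $\tilde z(0)=z(0)$, then
\[
\norm{\tilde z(T)-z(T)}_R\le\int_0^T\norm g_{R^{-1}}dt.
\]
\end{proposition}

The last estimate serves only to show that the exponent in Theorem \ref{main}(b) is sharp.

\begin{lemma}\label{sharp}
If $\mu=\ell=1$ and $A\in\mathcal A_\kappa$, then $c(I,\RR^m_{\ge0})\ge1/(6\sqrt\kappa)$.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(3\sqrt\kappa)$ and $\psi=(AA^T)^{-1}A\xi$. Then $\norm\psi\le\norm\xi$ and $\dot\psi=-\psi-\eta$. Put $s_j=\eta_j(\eta_j+2\varepsilon\psi_j)$ and
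\[
\mathcal V=\norm\xi^2+\sum_j(s_j)_+,
\]
so that $|\mathcal V-\norm\zeta^2|\le\varepsilon\norm\zeta^2$. If $s_j>0$, then $\eta_j+\varepsilon\psi_j$ has the sign of $\eta_j$, and $\nu_j(\eta_j+\varepsilon\psi_j)\ge0$ by Lemma \ref{diff}. If $s_j\le0$, then $|\eta_j|\le2\varepsilon|\psi_j|$. Hence
\[
\tfrac12\dot{\mathcal V}\le-\norm\xi^2+2\varepsilon\norm\psi\norm{A\xi}-\varepsilon\sum_{s_j>0}\eta_j(\eta_j+\psi_j).
\]
The middle term is at most $\frac23\norm\xi^2$, and $\eta_j(\eta_j+\psi_j)\ge\frac12(s_j-\psi_j^2)$. Since $\varepsilon\le\frac13$, it follows that $\dot{\mathcal V}\le-\varepsilon\mathcal V$. This gives the rate $\varepsilon/2$.
\end{proof}

\end{document}
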